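# Network Estimation From Binary-Valued Observations With Shared Disturbances: Groups of Four Can Cost Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a binary threshold network must be observed before its weighted adjacency matrix can be recovered, when the agents form groups whose members receive the same standard Gaussian disturbance. Weights and thresholds lie on a fixed, sufficiently fine grid and have absolute row sums at most one. In-degrees are then bounded, and the observation sequence mixes in logarithmic time. Among networks of $n$ agents that are identifiable from a trajectory, the worst-case number of observations is shown to be $\Theta(\log n)$ for independent disturbances, $2^{\Theta(n)}$ when groups of two or three are allowed, and $2^{2^{\Theta(n)}}$ when groups of four or more are allowed. The lower bounds apply to every estimator. They hold on networks whose observation chain is irreducible and for which the recursive algorithm of Xing, He, Fang, and Johansson is strongly consistent. When the grid is part of the input, identifiability from a trajectory is decidable in polynomial time for groups of at most three, and is PSPACE-complete for groups of at most four.

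## I. Introduction

Estimating a network from a time series is possible only if the series visits enough different states. When no input can be applied, this diversity has to come from the disturbances. Xing, He, Fang, and Johansson [1] studied agents that exchange binary outputs under independent standard Gaussian disturbances. They proved stability of the observation sequence, identifiability of the weights, and strong consistency of a recursive algorithm. They left more general disturbances for future work.

Their algorithm treats each agent separately and uses only the marginal law of its disturbance. It is therefore natural to try to drop independence between agents. This paper shows how far that can be taken. Strong consistency survives whenever the trajectory determines the weights. The number of observations needed, however, can rise from logarithmic to doubly exponential, even if each agent shares its disturbance with at most three others.

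### A. Motivating Examples

*Example 1 (Shared shocks).* Members of a household may make separate binary choices, under different social influences, in response to one income shock. Genes controlled by one promoter may likewise experience one fluctuation. In the simplest model of these situations, the disturbance is identical within a group and independent between groups.

*Example 2 (A conservation law without synchrony).* Four agents receive the same disturbance $Z$. They display
$$w_1=\mathbb I_{[Z+1\ge0]},\quad w_2=\mathbb I_{[Z-1\ge0]},\quad w_3=\mathbb I_{[Z+\beta\ge0]},\quad w_4=\mathbb I_{[Z-\beta\ge0]},$$
where a fifth agent selects $\beta\in\{1,-1\}$ at random. No two of the four agree at all times, yet $w_1+w_2=w_3+w_4$ always holds. An agent that weights them by $(1,1,-1,-1)$ is indistinguishable from an isolated agent. We show that such a law needs a group of at least four, and that it can be made to fail with a positive but doubly exponentially small frequency.

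### B. Related Work

The model comes from [1], [2], which give asymptotic results for a fixed network. Identification from quantized data is surveyed in [3]. Asymptotically efficient recursions for binary observations are now available under hypotheses on the regressors [4]. For Glauber dynamics and Bernoulli autoregressions, where every node has its own randomness, sparse graphs can be learned from logarithmically many updates per node [5], [6].

Disturbances with singular covariance have been studied for linear systems. Weerts, Van den Hof, and Dankers [7] proved consistency and derived the asymptotic variance for linear networks with rank-reduced noise, including noise shared by several nodes. The closest lower bound is due to Tsiamis and Pappas [8]. They showed that robustly controllable linear systems with degenerate noise can need exponentially many samples, and gave an upper bound exponential in the controllability index. Our example with groups of two is a binary analogue of their chain. To our knowledge, the doubly exponential regime and the boundary between groups of three and four are new.

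Several tools are borrowed. The partition refinement in Section III is the standard one for patterns of synchrony in coupled cell networks [9], [10], and related partitions obstruct controllability of consensus systems [11]. What we add is that synchrony is the only obstruction for groups of at most three. The potential function in Section V is Conway's golden-ratio weighting for peg solitaire [12]. Iterated monotone circuits are a familiar source of PSPACE-hardness for threshold networks [13].

### C. Contributions

1. For bounded weights on a fixed, sufficiently fine grid, we bound the minimax number of observations in terms of the largest group size $g$ and the rank deficiency $d$ of the disturbance covariance. For $n\ge 8(d+1)$ and large $d$, it is $2^{\Theta(d)}\log n$ if $g\in\{2,3\}$ and $2^{2^{\Theta(d)}}\log n$ if $g\ge4$.

2. We prove that the algorithm of [1] is strongly consistent under shared disturbances whenever the network is identifiable from a trajectory. Our hard networks have this property, are irreducible, and mix in $O(\log n)$ steps.

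3. We characterize identifiability from a trajectory by partition refinement for $g\le3$. For $g=4$, with the grid as part of the input, we prove that deciding it is PSPACE-complete.

### D. Outline

Section II states the problem, and Section III treats stability and identifiability. Section IV gives the bounds on the number of observations. Section V constructs the hard networks, and Section VI concludes. The remaining proofs are in the appendices.

We write $A_i$ for row $i$ of $A$, $\mathbb I_{[\cdot]}$ for an indicator, and $\Phi,\phi$ for the standard Gaussian distribution function and density. For a vector $v$ and an index set $U$, put $v(U)=\sum_{i\in U}v_i$. Logarithms are natural, and $\gamma=(1+\sqrt5)/2$.

## II. Problem Formulation

### A. Problem

As in [1], the outputs $S_k\in\{0,1\}^n$ of $n\ge2$ agents evolve by
$$S_{k+1,i}=\mathbb I_{[h_i(S_k)+D_{k,i}\ge0]},\qquad h_i(s)=A_is-c_i. \tag{1}$$
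We call the affine function $h_i$ the *field* of agent $i$.

**Assumption 1 (Disturbance).** The agents are divided into groups by a partition $\mathcal G$, and $D_{k,i}=Z_{k,G}$ for $i\in G\in\mathcal G$. The variables $Z_{k,G}$ are independent, standard Gaussian, and independent of $S_0$.

The Gaussian model of [1] is the case in which all groups are singletons. A *network* is a triple $(A,c,\mathcal G)$. Its *deficiency* is $n-|\mathcal G|$, which is $n$ minus the rank of the covariance of $D_k$.

**Assumption 2 (Weights).** For a given positive integer $L$, all $a_{ij}$ and $c_i$ are integer multiples of $1/L$, and $\sum_j|a_{ij}|+|c_i|\le1$ for every $i$.

Under Assumption 2, an agent has at most $L$ in-neighbors and every edge has magnitude at least $1/L$. In every state, each agent displays either output next with probability at least $\Phi(-1)>0.15$. So the difficulty found below does not come from faint edges or saturated agents.

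A *successor* of $s$ is a state that follows $s$ with positive probability. Let $\mathcal R$ be the set of states reachable from the zero state $\mathbf 0$.

**Definition 1.** A network is *estimable* if $\mathcal R$ spans $\mathbb R^n$.

Theorem 2 shows that this is exactly identifiability of the real parameters from a trajectory.

Let $\mathcal C(n,g,d)$ be the class of estimable networks satisfying Assumptions 1 and 2, with groups of size at most $g$ and deficiency at most $d$. Let $T^*(n,g,d)$ be the least $T$ for which some estimator based on $S_0,\dots,S_T$ returns $(A,c)$ with probability at least $2/3$, for every network in this class and every initial state. The estimator is not told $\mathcal G$. The problem is to determine the growth of $T^*$.

### B. Motivating Examples Revisited

Example 1 is Assumption 1. The identity in Example 2 holds because the members of a group switch on in the order of their fields. Call $U\subseteq G$ an *upper set at $s$* if $U=\{i\in G:h_i(s)\ge x\}$ for some real $x$. Both $\emptyset$ and $G$ are always upper sets.

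**Lemma 1.** Under Assumption 1, $s'$ is a successor of $s$ if and only if $\{i\in G:s'_i=1\}$ is an upper set at $s$ for every group $G$. Suppose that Assumption 2 also holds, and put $\kappa=1/(7L)$. Then each upper set occurs with probability at least $\kappa$, independently across groups. Moreover, if an affine function $f$ is nonzero at some successor of $s$, then
$$P\{f(S_{k+1})\ne0\mid S_k=s\}\ge\kappa. \tag{2}$$

*Proof.* The members of $G$ that display 1 are those with $h_i(s)\ge-Z_{k,G}$. This gives the first claim. Under Assumption 2, each upper set corresponds either to an interval of length at least $1/L$ within $[-1,1]$, or to a half-line with endpoint in $[-1,1]$. Its probability is at least $\min\{\phi(1)/L,\Phi(-1)\}\ge\kappa$.

Finally, $f(S_{k+1})$ is a constant plus independent contributions from the groups. If all contributions are deterministic, (2) is clear. Otherwise, choose a nondeterministic one and condition on the rest. It takes at least two values, each with probability at least $\kappa$, and at most one of them makes $f$ vanish. ∎

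In particular, $\mathbf 0$ is a successor of every state. Hence $\mathcal R$ is the only closed communicating class, it is aperiodic, and it supports the unique stationary distribution $\pi$. Also, $\mathcal R$ is closed under setting a whole group to zero and under changing the output of a singleton group.

## III. Model Analysis

### A. Stability of Observation Sequences

**Theorem 1 (Stability).** Under Assumptions 1 and 2, two copies of (1) driven by the same disturbances satisfy $P\{S_{k,i}\ne S'_{k,i}\}\le2^{-k}$ for every $i$, whatever their initial states. Hence the law of $S_k$ is within $n2^{-k}$ of $\pi$ in total variation.

*Proof.* This is the usual contraction argument. Given $S_k$ and $S_k'$, the copies disagree at agent $i$ in the next step with probability
$$|\Phi(h_i(S_k))-\Phi(h_i(S_k'))|\le\tfrac12\sum\nolimits_j|a_{ij}|\,\mathbb I_{[S_{k,j}\ne S'_{k,j}]}.$$
Take expectations and use induction. For the last claim, draw $S_0'$ from $\pi$. ∎

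### B. Identifiability

Put $\psi(s)=(s^T,-1)^T$ and $\omega(x)=\phi(x)/(\Phi(x)\Phi(-x))$. The algorithm of [1] estimates $(A_i\ c_i)^T$ by
$$\theta_{k+1}=\theta_k+\mu_k\,\omega(x_k)\big(S_{k+1,i}-\Phi(x_k)\big)\psi(S_k),\qquad x_k=\psi(S_k)^T\theta_k. \tag{3}$$
The step sizes $\mu_k>0$ are deterministic, with $\sum\mu_k=\infty$ and $\sum\mu_k^2<\infty$.

**Theorem 2 (Identifiability and strong consistency).** Suppose that Assumption 1 holds. If the network is estimable, then (3) converges almost surely to $(A_i\ c_i)^T$ for every $i$, from any initial state and initial estimate. If it is not estimable, then some real matrix $A'\ne A$ generates the same law of observations from every initial state in $\mathcal R$.

*Proof.* See Appendix A. ∎

**Remark 1.** In [1], identifiability means that the full transition matrix determines the parameters. This remains true under Assumption 1. A trajectory, however, reveals only the rows indexed by $\mathcal R$, which is why Definition 1 is needed.

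For small groups, estimability has a simple test. Define partitions $\mathcal P_t$ of the agents recursively, and let $V_t\subseteq\mathbb R^n$ consist of the vectors that are constant on each block of $\mathcal P_t$. Start from $\mathcal P_0=\mathcal G$. Put $i$ and $j$ in the same block of $\mathcal P_{t+1}$ if they lie in the same group and $h_i=h_j$ on $V_t$. The last condition says that
$$c_i=c_j\quad\text{and}\quad A_i(B)=A_j(B)\ \text{ for all }B\in\mathcal P_t .$$
By induction, each partition refines the preceding one. If the deficiency is at most $d$, there are at most $d$ strict refinements, so $\mathcal P_{d+1}=\mathcal P_d$.

**Theorem 3 (Groups of at most three).** Suppose that Assumptions 1 and 2 hold, all groups have size at most three, and the deficiency is at most $d$. Then the span of $\mathcal R$ is $V_d$. In particular, the network is estimable if and only if $\mathcal P_d$ consists of singletons. Moreover, if an affine function $f$ is not identically zero on $V_t$, then
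$$P\{f(S_{t+1})\ne0\mid S_0=s\}\ge\kappa^{t+1}\quad\text{for all }s. \tag{4}$$

*Proof.* We prove (4) by induction on $t$. The binary vectors in $V_0$ are successors of every state, and they affinely span $V_0$. So if $f$ is not identically zero on $V_0$, then (2) gives (4). This covers $t=0$.

In the remaining case, $t\ge1$ and $f(x)=v^Tx$, where $v(G)=0$ for all groups $G$. There is a block $B\in\mathcal P_t$ with $v(B)\neq0$. Let $G$ be the group containing $B$, and choose $i\in B$ and $j\in G\setminus B$ with $v_i,v_j\ne0$. Since $h_i-h_j$ is not identically zero on $V_{t-1}$, we have $h_i(S_t)\ne h_j(S_t)$ with probability at least $\kappa^t$.

On that event, some upper set $U\subset G$ contains exactly one of $i,j$. Because $|G|\le3$, one of $U$ and $G\setminus U$ is a singleton, and its element is $i$ or $j$. Therefore $v(U)=-v(G\setminus U)\ne0$. The indicator vector of $U$ is a successor of $S_t$, so (2) completes the induction.

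Taking $s=\mathbf 0$ in (4) shows that every linear form vanishing on $\mathcal R$ vanishes on $V_d$. Conversely, suppose that $S_k\in V_d$. Agents in one block of $\mathcal P_d=\mathcal P_{d+1}$ have equal fields and equal disturbances, so $S_{k+1}\in V_d$. Thus $\mathcal R\subseteq V_d$. ∎

**Theorem 4 (Deciding estimability).** Take as input an integer $L$ and a network satisfying Assumptions 1 and 2. Estimability is decidable in polynomial time if all groups have size at most three. It is PSPACE-complete if groups of size four are allowed, even when there is only one such group.

*Proof.* The first claim follows from Theorem 3. For the second, see Appendix D. ∎

**Remark 2.** A group of four can split into two halves of size two, so the proof of Theorem 3 does not extend. Example 2 shows that its conclusion fails as well.

## IV. Network Estimation

### A. The Number of Observations

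**Theorem 5 (Sample complexity).** Fix $L\ge50$. There is a constant $C$, depending only on $L$, such that the following hold for all $d\ge0$ and $n\ge8(d+1)$.

i) If $g\in\{2,3\}$, then
$$2^{d}\log n\le T^*(n,g,d)\le C^{d+1}\log n .$$

ii) If $g\ge4$ and $d\ge6$, then
$$2^{\gamma^{d-5}}\log n\le T^*(n,g,d)\le C^{(d+1)4^d}\log n .$$

The upper bounds hold for all $n\ge2$. The lower bounds hold on families of networks with known groups and thresholds whose chains are irreducible on $\{0,1\}^n$. They hold from every fixed initial state and from the stationary distribution. In the family for ii), one group has four members and all others have at most two.

The upper bounds are proved in Appendix B and the lower bounds in Section V. Independent disturbances correspond to $d=0$. Using $d=\lfloor n/8\rfloor-1$ in the lower bounds and $d=n$ in the upper bounds gives the following.

**Corollary 1.** For fixed $L\ge50$, as $n\to\infty$,
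$$T^*(n,g,n)=\begin{cases}\Theta(\log n),&g=1,\\ 2^{\Theta(n)},&g=2,3,\\ 2^{2^{\Theta(n)}},&g\ge4.\end{cases}$$

**Remark 3.** With $168$ agents and deficiency $20$, the lower bound in ii) exceeds $2^{1364}$. The networks in each hard family have different edge sets, and any two differ by $1/L$ in some weight. So the lower bounds also apply to recovering the graph, or to estimating all weights with error below $1/(2L)$.

A singular covariance alone does not have this effect. Bounding the pairwise correlations away from $\pm1$ rules it out.

**Proposition 1.** Suppose that Assumption 2 holds and that the $D_k$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $S_0$. Let $\Sigma_{ii}=1$ and $|\Sigma_{ij}|\le1-\varepsilon$ for $i\ne j$, where $0<\varepsilon\le1$ and $\Sigma$ may be singular. Then $C\varepsilon^{-1/2}\log n$ observations suffice to recover $(A,c)$ with probability at least $2/3$, where $C$ depends only on $L$.

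*Proof.* See Appendix B. ∎

### B. From Delay to a Lower Bound

Theorem 1 says that the chain forgets its past geometrically. An event involving a few agents that cannot occur within $\tau$ steps of $\mathbf 0$ therefore has stationary probability $O(2^{-\tau})$. The next lemma turns this into a statistical bound.

**Definition 2.** A *core with delay $\tau$* is a network satisfying Assumptions 1 and 2 whose chain is irreducible on the whole cube, together with a nonzero linear form $z$. The form has at most four nonzero coefficients, each equal to $\pm1$, and it vanishes at every state reachable from $\mathbf 0$ in at most $\tau$ steps.

**Lemma 2.** Let $L\ge50$ and $n\ge8$. Take a core with delay $\tau$ on at most $n/2$ agents, and add singleton groups to reach $n$ agents. For each added agent $j$, let $\mathcal N_j$ be the network in which $j$ has field $z/L$ and the other added agents have field zero. Each $\mathcal N_j$ is irreducible. An estimator that recovers each $\mathcal N_j$ with probability at least $2/3$ from $S_0,\dots,S_T$ must have
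$$T\ge2^{\tau+2}\log n .$$
This holds for any fixed initial state and for a stationary start.

*Proof.* See Appendix C. ∎

## V. Construction of the Hard Networks

We use the same symbol for an agent and its output. A *free agent* is a singleton group with field zero. When constructing a path, we may choose its output at will at every step.

A *pair with drive $\ell$* is a group $\{x,y\}$ with fields $\ell/L$ and $0$. Write $u=x-y$, and call the pair *occupied* if $u=1$. By Lemma 1, the next outputs of a pair obey the rule
$$(0,0)\text{ and }(1,1)\text{ are always possible};\quad(1,0)\text{ is possible iff }\ell>0;\quad(0,1)\text{ is possible iff }\ell<0. \tag{5}$$

### A. A Chain of Pairs

For $d=0$, a single free agent, with $z$ equal to its output, is a core with delay $0$.

For $d\ge1$, take a free agent $b$ and put $u_0=2b-1$. Add pairs $1,\dots,d$, where pair $j$ has drive $u_{j-1}$. Starting from $\mathbf 0$, rule (5) gives $u_j=0$ at all times $k<j$. Hence $z=u_d$ vanishes for the first $d-1$ steps.

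To see irreducibility, fix a target state and choose signs $\epsilon_j$ such that its $u_j$ lies in $\{0,\epsilon_j\}$. The free agent can emit any sequence of signs, and each pair can copy its predecessor. So we can reach a state with $u_{j-1}=\epsilon_j$ for all $j$, and the target is a successor of that state.

Lemma 2 now gives the lower bound in Theorem 5 i).

### B. A Counter and a Group of Four

A chain of pairs is slow because some values $u_j$ stay at zero. By Theorem 3, this cannot give a delay beyond $d$. It is possible to avoid the single value $u_j=1$ for much longer. A group of four converts that nonlinear restriction into a linear one.

A *detector* for a pair with difference $u$ consists of a free agent $b$ and a group $\{w_1,w_2,w_3,w_4\}$. Put
$$z=w_1+w_2-w_3-w_4,\qquad\alpha=2u+1,\qquad\beta=2b-1,$$
and give the four agents the fields
$$\tfrac1L\,(3z+\alpha,\ 3z-\alpha,\ \beta,\ -\beta). \tag{6}$$
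If $z=0$ and $u\ne1$, then $\alpha=\pm1$. The halves $\{w_1,w_2\}$ and $\{w_3,w_4\}$ then both have the fields $\{1/L,-1/L\}$, as in Example 2. Consequently,
$$z(s)=0\ \text{ and }\ u(s)\ne1\quad\Longrightarrow\quad z=0\text{ at every successor of }s. \tag{7}$$

Let $m=d-3\ge3$. Take pairs $1,\dots,m$, free agents $r_1,\dots,r_m$ and $\rho_1,\dots,\rho_m$, and a detector for pair $m-1$. With the conventions $u_0=u_{-1}=1$ and $r_{m+1}=r_{m+2}=0$, give pair $j$ the drive
$$\ell_j=(3u_j+u_{j-1}+u_{j-2}+r_j-2)-4(r_{j+1}+r_{j+2})+(8u_m-12\rho_j). \tag{8}$$
The first two terms let a pair stay occupied, or become occupied by consuming the two pairs below it. The last term releases all pairs once pair $m$ is occupied.

This network has $4m+5=4d-7$ agents and deficiency $m+3=d$. As functions of the outputs, the drives (8) have absolute coefficient sums at most $49$, including the constants. For the numerators in (6), these sums are at most $17$. So Assumption 2 holds for $L\ge50$.

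**Lemma 3.** This network, with the form $z$ of its detector, is a core with delay $\lceil\gamma^{m-2}\rceil$.

*Proof.* There are four steps.

*Step 1: The delay.* Define
$$W(s)=\sum_{j=1}^m\gamma^j\,\mathbb I_{[u_j=1]}.$$
Let $u_m(s)\ne1$, and let pair $j$ be occupied in a successor $s'$. Then $\ell_j(s)>0$. In (8), the first bracket is at most $4$ and the last is at most $0$. Hence, at $s$, we have $r_{j+1}=r_{j+2}=0$, and either
$$u_j=1\qquad\text{or}\qquad u_{j-1}=u_{j-2}=r_j=1.$$
If $u_j=1$, charge $\gamma^j$ to index $j$. Otherwise, use $\gamma^j=\gamma^{j-1}+\gamma^{j-2}$ and charge the two terms to indices $j-1$ and $j-2$.

An index $i$ is charged only if $u_i(s)=1$. A charge from $j=i$ requires $(r_{i+1},r_{i+2})=(0,0)$, a charge from $j=i+1$ requires $(r_{i+1},r_{i+2})=(1,0)$, and a charge from $j=i+2$ requires $r_{i+2}=1$. These conditions exclude one another, so each index is charged at most once. Including the indices $0$ and $-1$, we obtain
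$$W(s')\le W(s)+1+\gamma^{-1}=W(s)+\gamma .$$

By induction along any path from $\mathbf 0$, we have $W\le k\gamma<\gamma^{m-1}$ at all times $k<\gamma^{m-2}$. Pairs $m-1$ and $m$ are unoccupied at those times. By (7), $z=0$ at all times up to $\lceil\gamma^{m-2}\rceil$.

*Step 2: Pair $m$ can be occupied.* Keep all $\rho_i=0$ and all $u_i\in\{0,1\}$. Suppose that $u_{j-1}=u_{j-2}=1$. Set $r_j=1$ and the other $r_i$ to zero. Then $\ell_j\ge1$, and $\ell_i\ge1$ for every occupied pair $i\notin\{j-1,j-2\}$. So one step can occupy pair $j$, set $u_i=0$ for the positive indices $i\in\{j-1,j-2\}$, and preserve all other $u_i$. Call this step *move $j$*.

If $u_1=\dots=u_j=0$, then some sequence of moves changes $u_j$ to $1$ and restores every other $u_i$. This follows by induction: occupy pair $j-1$, then pair $j-2$, and then make move $j$. Indices below $1$ need no action. Taking $j=m$ reaches a state with $u_m=1$.

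*Step 3: Control of the pairs.* Suppose that $u_m=1$, and set all $r_i=0$. The first bracket in (8) lies in $[-7,3]$. Hence $\ell_j\ge1$ if $\rho_j=0$, and $\ell_j\le-1$ if $\rho_j=1$. By (5), a suitable choice of the $\rho_j$ lets the pairs move to any joint configuration in one step.

*Step 4: Control of the detector.* First move to a state with $u_m=u_{m-1}=1$ and $w=\mathbf 0$. The fields (6) are then $(3,-3,\beta,-\beta)/L$. The sets $\emptyset$, $\{w_1\}$, and $\{w_1,w_3,w_4\}$ are upper sets, and they give $z=0,1,-1$. So the next state can have $u_m=1$ together with any $z\in\{0,1,-1\}$ and any $\alpha,\beta\in\{1,-1\}$.

At such a state, classify the upper sets by their numbers of members in $\{w_1,w_2\}$ and in $\{w_3,w_4\}$. The following types are available.

| $z$ | $L\times$ fields of the two halves | Available types |
|---|---|---|
| $1$ | $\{4,2\}$, $\{1,-1\}$ | $(1,0),(2,0),(2,1)$ |
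| $0$ | $\{1,-1\}$, $\{1,-1\}$ | $(0,0),(1,1),(2,2)$ |
| $-1$ | $\{-2,-4\}$, $\{1,-1\}$ | $(0,1),(0,2),(1,2)$ |

When a half contributes one member, the sign of $\alpha$ or $\beta$ selects which one. Thus any of the sixteen values of $w$ can be produced in the next step. By Step 3, the pairs can be set arbitrarily in that same step, and so can the free agents. Every state is therefore reachable from $\mathbf 0$. Since $\mathbf 0$ is a successor of every state, the chain is irreducible. ∎

Since $m-2=d-5$ and $4d-7\le n/2$, Lemmas 2 and 3 give the lower bound in Theorem 5 ii).

## VI. Conclusion

When agents share disturbances, the recursive algorithm of [1] remains strongly consistent on every estimable network. For bounded weights on a fixed grid with $L\ge50$, however, the worst-case number of observations is exponential with groups of two or three and doubly exponential with groups of four. Irreducibility, bounded in-degree, and rapid mixing do not prevent this. The bounds are worst-case statements, and the constants in their exponents are not matched. In particular, the base of the inner exponential in Theorem 5 ii) is only located between $\gamma$ and $4$.

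## Appendix A: Proof of Theorem 2

If the network is not estimable, choose $v\ne0$ orthogonal to $\mathcal R$ and add $v^T$ to one row of $A$. No field changes on the closed set $\mathcal R$. This proves the second claim.

For the first claim, we use the Robbins–Siegmund theorem [14] in the following form. Suppose that nonnegative adapted variables satisfy $E\{X_{k+1}\mid\mathcal F_k\}\le(1+e_k)X_k+e_k-Y_k$, with deterministic $e_k\ge0$ and $\sum e_k<\infty$. Then, almost surely, $X_k$ converges to a finite limit and $\sum Y_k<\infty$.

Let $\Delta_k=\theta_k-(A_i\ c_i)^T$, $x_k^*=h_i(S_k)$, and $\mathcal F_k=\sigma(S_0,\dots,S_k)$. Since $\omega(x)=O(1+|x|)$, there is a constant $M$ such that
$$E\{\|\Delta_{k+1}\|^2\mid\mathcal F_k\}\le(1+M\mu_k^2)\|\Delta_k\|^2+M\mu_k^2-2\mu_kH_k,$$
where $H_k=\omega(x_k)(x_k-x_k^*)(\Phi(x_k)-\Phi(x_k^*))\ge0$. Hence, almost surely, $\|\Delta_k\|$ tends to a finite limit $\xi$ and $\sum\mu_kH_k<\infty$. On such a path the estimates are bounded, so
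$$\Delta_{k+1}-\Delta_k\to0,\qquad\sum\nolimits_k\mu_k\big(\psi(S_k)^T\Delta_k\big)^2<\infty. \tag{9}$$

The chain can jump to $\mathbf 0$ and wait there. So there are $t\ge1$ and $p>0$ such that every $t$-step transition probability into a state of $\mathcal R$ is at least $p$. The vectors $\psi(s)$, $s\in\mathcal R$, span $\mathbb R^{n+1}$. For some constant $\lambda>0$, we can therefore choose $\mathcal F_{k-t}$-measurable states $\sigma_k\in\mathcal R$ with
$$|\psi(\sigma_k)^T\Delta_{k-t}|\ge\lambda\|\Delta_{k-t}\| .$$

Put $I_k=\mathbb I_{[S_k=\sigma_k]}$. The series $\sum\mu_k(I_k-E\{I_k\mid\mathcal F_{k-t}\})$ is a sum of $t$ martingales bounded in $L^2$, so it converges almost surely. Each conditional expectation is at least $p$, and hence $\sum\mu_kI_k=\infty$. If $\xi>0$, then $|\psi(S_k)^T\Delta_k|\ge\lambda\xi/2$ for all large $k$ with $I_k=1$, contradicting (9). Thus $\xi=0$ almost surely. ∎

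## Appendix B: Upper Bounds

Let $\mathcal H$ be the set of fields permitted by Assumption 2. Each is a sum of $L$ terms from $\{0,\pm1/L,\pm s_1/L,\dots,\pm s_n/L\}$, so $|\mathcal H|\le(2n+3)^L$. Let $\mathcal D$ be the set of differences of two distinct members of $\mathcal H$. Each $f\in\mathcal D$ depends on at most $2L$ agents.

**Lemma 4.** Let Assumption 2 hold, and let the $D_k$ be i.i.d. vectors with standard Gaussian marginals, independent of $S_0$. Suppose that, for some $t\ge1$ and $p>0$,
$$P\{f(S_t)\ne0\mid S_0=s\}\ge p\quad\text{for all }f\in\mathcal D\text{ and all }s .$$
Then $(A,c)$ can be recovered with probability at least $2/3$ once $T\ge C_0\,t\,p^{-1}\log n$, where $C_0$ depends only on $L$.

*Proof.* For each agent $i$, choose $h\in\mathcal H$ to maximize
$$\prod_{k<T}\Phi(h(S_k))^{S_{k+1,i}}\,\Phi(-h(S_k))^{1-S_{k+1,i}} .$$
Fix $h\ne h_i$. Let $\Lambda_T$ be the ratio of this product at $h$ to its value at $h_i$. Let $N_T$ count the times $k<T$ with $h(S_k)\ne h_i(S_k)$.

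Given the past, the mean of $\sqrt{\Lambda_{k+1}/\Lambda_k}$ is the Hellinger affinity of two Bernoulli laws. It equals $1$ if the two fields agree at $S_k$. Otherwise it is at most $e^{-\eta}$ for some $\eta=\eta(L)>0$, because fields take only $2L+1$ values. Therefore $E\{\sqrt{\Lambda_T}\,e^{\eta N_T}\}\le1$.

Put $J=\lfloor(T-1)/t\rfloor$. By considering the times $t,2t,\dots,Jt$, we see that $N_T$ stochastically dominates a binomial variable with parameters $J$ and $p$. Markov's inequality and the Chernoff bound give
$$P\{\Lambda_T\ge1\}\le e^{-\eta Jp/2}+e^{-Jp/8}.$$
A union bound over at most $n(2n+3)^L$ choices of $(i,h)$ finishes the proof. ∎

*Upper bound in Theorem 5 i).* For an estimable network, Theorem 3 gives $V_d=\mathbb R^n$. By (4), Lemma 4 applies with $t=d+1$ and $p=\kappa^{d+1}$. ∎

*Upper bound in Theorem 5 ii).* Let $Q$ be the set of agents in groups of size at least two, so that $|Q|\le2d$. Fix $f\in\mathcal D$. By estimability, $f$ is nonzero somewhere on $\mathcal R$. Take a shortest path $\mathbf 0=s^0,s^1,\dots,s^q$ with $f(s^q)\ne0$.

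If $s^i$ and $s^j$ agreed on $Q$ for some $1\le i<j$, then $s^j$ would be a successor of $s^{i-1}$, and the path could be shortened. Hence $q\le2^{|Q|}\le4^d$. From any initial state, we can jump to $\mathbf 0$, wait, and follow this path, arriving at $s^q$ after exactly $t=4^d+1$ steps.

Let $Q^+$ consist of $Q$, the in-neighbors of $Q$, and the agents on which $f$ depends. It is a union of groups, and $|Q^+|\le4L(d+1)$. If the chain agrees with the path on $Q^+$ at one time, the fields on $Q$ agree too. By Lemma 1, agreement on $Q^+$ then continues for another step with probability at least $\kappa^{|Q^+|}$. So Lemma 4 applies with $p=\kappa^{4L(d+1)t}$. ∎

*Proof of Proposition 1.* We apply Lemma 4 with $t=1$. Fix $S_0=s$ and $f\in\mathcal D$, and abbreviate $h_j=h_j(s)$. If $f$ is constant, there is nothing to prove. Otherwise, let $f$ depend on agent $i$.

For $j\ne i$, write $D_{0,j}=\Sigma_{ij}D_{0,i}+X_j$. The Gaussian vector $X$ is independent of $D_{0,i}$, and each $X_j$ has variance at least $\varepsilon$. Put $\delta=\sqrt\varepsilon/(4L)$. As $D_{0,i}$ ranges over $[-h_i-\delta,-h_i+\delta]$, the output of $j$ stays constant unless $|h_j-\Sigma_{ij}h_i+X_j|\le\delta$. This exceptional event has probability at most $2\delta/\sqrt{2\pi\varepsilon}\le1/(4L)$.

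With probability at least $1/2$, therefore, no other agent on which $f$ depends changes its output over this interval. In that case $f(S_1)$ takes different constant values on the two halves of the interval, and each half has probability at least $\delta\phi(2)$. So we may take $p=\delta\phi(2)/2$. ∎

## Appendix C: Proof of Lemma 2

The added agents are singleton groups and influence nobody. Hence each $\mathcal N_j$ is irreducible, and the core evolves in the same way in all of these networks.

Fix $k$ and put $q=\min\{k,\tau\}$. Start a second copy of the core from $\mathbf 0$ at time $k-q$, with the same disturbances. At time $k$, this copy has $z=0$. Since $z$ involves at most four agents, Theorem 1 gives $P\{z(S_k)\ne0\}\le4\cdot2^{-q}$. For any initial law, it follows that
$$\sum_{k=0}^{T}P\{z(S_k)\ne0\}\le8+4T2^{-\tau}. \tag{10}$$

Let $P_j$ be the law of the observations under $\mathcal N_j$. Let $P_0$ be their law when all added agents have field zero. The transition laws differ only in the conditionally independent output of agent $j$. This output is obtained by thresholding a unit-variance Gaussian with mean $z/L$ or $0$. By data processing, one transition contributes at most
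$$\frac{z^2}{2L^2}\le\frac{8}{L^2}\,\mathbb I_{[z\ne0]}$$
to the Kullback–Leibler divergence. For a fixed initial state, the chain rule, (10), and $L\ge50$ give
$$\mathrm{KL}(P_j\|P_0)\le0.03+0.02\,T2^{-\tau}. \tag{11}$$

For a stationary start, begin one step earlier, with the core stationary and the added agents at zero, and then discard that first observation. The earlier state has the same law in all the networks, and (10) covers $T+1$ transitions. So (11) holds again.

Fano's inequality [15] bounds the average probability of identifying one of $K\ge2$ laws by $(\max_j\mathrm{KL}(P_j\|P_0)+\log2)/\log K$. Here $K\ge n/2$. Success probability $2/3$ therefore requires
$$0.02\,T2^{-\tau}\ge\tfrac23\log n-\tfrac53\log2-0.03\ge0.08\log n,$$
where the last inequality uses $n\ge8$. ∎

## Appendix D: Proof of Theorem 4

To certify estimability in nondeterministic polynomial space, guess $n$ linearly independent states. Then guess a path from $\mathbf 0$ to each of them, one step at a time, checking the steps by Lemma 1. Since nondeterministic and deterministic polynomial space coincide [16], the problem is in PSPACE.

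For hardness, we reduce from the following problem. A synchronous Boolean network has nodes $0,\dots,m$. Initially only node $0$ is on, and it is off at all later times. Every other node computes the AND or the OR of two nodes, which may coincide. Does node $m$ ever turn on?

This problem is PSPACE-hard. Encode each bit of the configuration of a polynomial-space machine by two wires, carrying the bit and its complement. One machine step is then a layered circuit of AND and OR gates. Feed its last layer back to its first, and use ORs with node $0$ to load the initial configuration. Let node $m$ be the wire that signals acceptance.

Given an instance, take pairs $\{x_j,y_j\}$ for $0\le j\le m$, and a detector for pair $m$ with free agent $b$. Give pair $0$ the drive $1-\sum_{j=0}^mx_j$. If node $j\ge1$ has inputs $i$ and $i'$, give pair $j$ the drive
$$u_i+u_{i'}-1\ \text{ for AND},\qquad u_i+u_{i'}-b\ \text{ for OR}.$$
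Assumption 2 holds with $L=m+17$.

Let $O_t$ be the set of nodes that are on at time $t$ in the Boolean network. We claim that, in every state of $\mathcal R$, the set of occupied pairs is contained in some $O_t$. If no pair is occupied, then only pair $0$ can be occupied next. If the occupied set is nonempty and contained in $O_t$, then pair $0$ cannot be occupied next. By (5) and monotonicity of the gates, the next occupied set lies in $O_{t+1}$. This proves the claim.

Conversely, with $b=0$ and all unoccupied pairs at $(0,0)$, the chain can follow $O_0,O_1,\dots$ exactly. So pair $m$ is occupied somewhere in $\mathcal R$ if and only if node $m$ turns on.

If node $m$ never turns on, then (7) gives $z=0$ on $\mathcal R$, and the network is not estimable.

Suppose that node $m$ does turn on. Since $\mathcal R$ is closed under setting groups to zero, it suffices to check that the configurations of each group span its coordinate space. This is clear for $b$. At the state in which only $b$ equals $1$, every drive is nonzero. So each pair can display $(1,1)$ and one of $(1,0)$ and $(0,1)$. From states with $u_m=0$ and $w=\mathbf 0$, the detector can display $(1,1,1,1)$, $(1,0,1,0)$, and $(1,0,0,1)$. From a state with $u_m=1$ and $w=\mathbf 0$, it can display $(1,0,0,0)$. These four vectors span $\mathbb R^4$, so the network is estimable. ∎
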